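# Inferring Cancer Progression Patterns without Hypotheses: Monotone Models with Few, Observed Ancestors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the logical patterns of a cancer progression model can be found efficiently with no candidate formulas supplied in advance.

**Motivation:** The CAPRI algorithm finds conjunctive patterns by itself, but tests a disjunctive or more complex pattern only if the user proposes it. Proposing every pattern on $k$ out of $n$ events takes on the order of $n^k$ hypotheses.

**Results:** Suppose that all patterns are monotone, that the probability of each event given its pattern is bounded away from 0 and 1, and that the noise is uniform with a fixed, known rate below $1/2$. If an event has fewer than $s$ ancestors, all observed, we recover its pattern from $2^{O(s)}\log n$ samples in time $s^{O(s)}n^2\log n$. Recovery is exact on every profile that can occur. No temporal order is supplied, and the rest of the model may have any depth and degree. The sample bound is optimal up to the constant in the exponent.

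For statistical-query algorithms, we also show that the two main assumptions are needed. With $2k$ unobserved ancestors, a plain disjunction of $k\ge5$ observed events is as hard to find as a parity of $k$ bits. In fully observed acyclic models, a set of connectives admits an exponent of $n$ independent of $s$ exactly when its members are all monotone or all essentially unary.

## 1 Introduction

Cross-sectional cancer data record which alterations each tumor carries at diagnosis. A progression model explains such data by giving each event a *pattern*, a Boolean condition on other events that must hold before it can occur.

The CAPRI algorithm of Ramazzotti et al. [1] infers these models using two conditions due to Suppes [2]. *Temporal priority*, in CAPRI's version, asks that a cause be more frequent than its effect. *Probability raising* asks that the two be positively correlated. A conjunction can be assembled from pairwise tests, because each of its members meets both conditions. A member of a disjunction may be rarer than the event it selects for, so the pairwise test can miss or reverse the edge. CAPRI therefore takes such patterns as input *hypotheses*, and its authors name the need to anticipate them as the method's limitation.

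We ask **when these hypotheses are computationally necessary**. Enumeration can always replace them, so the issue is whether the size of the pattern must enter the exponent of $n$.

An example shows the difficulty. Let $e$ require $a_1\vee\dots\vee a_k$, where the $a_i$ are independent, and let many *decoy* events have the same requirement. For suitable parameters, $a_1$ and the decoys are exchangeable, even jointly with $e$. No measure of association with $e$ then singles out $a_1$. What distinguishes $a_1$ is its independence from $a_2$, which is another of the events being sought.

We turn this observation into an algorithm for arbitrary monotone patterns, that is, formulas in $\wedge$ and $\vee$. For an event with boundedly many ancestors, all observed, it runs in nearly quadratic time under the assumptions of Section 3. Section 4 shows that no statistical-query algorithm can do the same if ancestors are missing from the data, or if exclusive-or is allowed.

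### 1.1 State of the Art

Oncogenetic trees [3] and conjunctive Bayesian networks [4] allow only singleton or conjunctive patterns. DiProg [5] handles disjunctions through an integer program over bounded-size parent sets. PMCE [6] has the aim closest to ours: it removes CAPRI's input formulas by a Markov chain search over graphs and connectives, but gives no bound on the time needed. To our knowledge, exact recovery of arbitrary monotone patterns has so far been guaranteed only by enumeration.

General Bayesian networks of bounded in-degree can be learned from logarithmically many samples if time is unrestricted [7]. Polynomial time is possible under additional information-theoretic conditions [8]. The algorithms of [9, 10] save independence tests by locating sources first and discarding colliders, and our first elimination test is a quantitative relative of this idea. Their guarantees assume exact tests and faithfulness, which progression models can violate for all parameter values. For example, if $a,b$ are independent, $p$ requires $a\vee b$ and $e$ requires $a\wedge p$, then $e$ is independent of its ancestor $b$.

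A monotone function of a few *independent* inputs is easy to learn, since its relevant variables are those correlated with it [11]. Decoys defeat that argument here. For undirected models, Bresler, Koehler and Moitra [12] learn bounded-degree ferromagnetic Boltzmann machines despite hidden units, and show that non-ferromagnetic hidden units can encode parity. In progression models, we find that hidden events encode parity even when every dependency is monotone.

Our lower bounds rest on the standard statistical-query bound for parity [13, 14]. Classifications by connectives are known for supervised learning of formulas; see [15] and its references.

## 2 Approach

**A generative model of progression.** Each event $j$ has a pattern $\varphi_j$, which is a function of its parents, and a label $\alpha_j$. Draw independent bits $Z_j$ with $\mathcal P(Z_j=1)=\alpha_j$ and set
$$X_j=Z_j\,\varphi_j(X).$$
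We identify the *profile* $X$ with the set of events present. The data matrix $D\in\{0,1\}^{m\times n}$ holds $m$ independent profiles of the $n$ observed events. Each entry is flipped independently with probability $\epsilon$. The *ancestry* of $e$ consists of $e$ and its ancestors. Formal definitions are in Appendix A.

**Necessary clauses.** A set $C$ of other events is a *necessary clause* for $e$ if
$$\mathcal P(X_e=1,\ X_C=0)=0.$$
In a monotone model, the conjunction of the minimal necessary clauses equals $\varphi_e$ on every possible profile (Lemma 1). These clauses correspond to the rooted circuits of antimatroid theory [16]. A proposed clause is easy to check, so the problem is to propose few clauses without missing any.

**Roots and strata.** A *root* is an event whose pattern is always true. A *stratum* is the subpopulation in which certain events take prescribed values. Fixing a root gives another monotone model, in which further events may have become roots. We can therefore descend through the ancestry of $e$, provided that we find one of its roots in each stratum.

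We do not identify such a root uniquely. We shrink the list of events correlated with $e$ to a length independent of $n$, without losing a root of the ancestry, and then branch over the list.

## 3 Methods

**Assumptions.** We are given a target event $e$ and numbers $s\ge2$, $0<\theta\le1/2$ and $0\le\epsilon<1/2$ such that:

1. all patterns are monotone;
2. all labels lie in $[\theta,1-\theta]$;
3. the ancestry of $e$ has at most $s$ events, all observed;
4. the noise rate is $\epsilon$.

Events outside the ancestry may be unobserved and may have any number of ancestors. Cyclic dependencies are allowed. The algorithm uses the constants
$$\tau=\frac{\theta^s}{4},\quad t=\Big\lceil\frac1\theta\ln\frac4\tau\Big\rceil,\quad \beta=\frac{\tau^4}{s^2},\quad \mu=\frac{\tau}{4(t+2\theta^{-2})},\quad \eta=\frac{\mu\tau\beta}{4st}.$$

**Data Preprocessing.** A *cell* is a condition of the form $X_A=y$. We estimate its noise-free probability by the randomized-response correction [17]:
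$$\widehat{\mathcal P}(X_A=y)=\frac1m\sum_{i=1}^m\prod_{j\in A}\frac{\mathbf 1[D_{ij}=y_j]-\epsilon}{1-2\epsilon}.\tag{1}$$
Inside a stratum, all probabilities are conditional on that stratum. We write $c(u,v)=\operatorname{Cov}(X_u,X_v)$. A hat denotes the plug-in estimate obtained from (1), where a ratio with nonpositive denominator is set to zero.

**Elimination (step 4).** A long list always contains a group $T=(l_1,\dots,l_t)$ of mutually correlated events. Two tests decide which member can safely be deleted.

The *collider test* uses the fact that two events correlated with the same root are correlated with each other. A member that violates this is not a root.

Suppose that no member fails the collider test and that $T$ contains a root $r$ of the ancestry. Then the group is almost unaffected by the other roots of the ancestry. Among tumors lacking $r$, it is therefore almost independent of $e$. The *screening test* measures this property. Put
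$$B_a=1-X_{l_a},\qquad Y_a=X_{l_1}\cdots X_{l_{a-1}}\quad(Y_1=1),\qquad p_a=\mathcal P(X_e=1\mid B_a=1),$$
and define
$$d_a(Y)=\mathbb E[(X_e-p_a)B_aY],\qquad \operatorname{score}(l_a)=\max_{Y\in\{Y_a,B_1,\dots,B_t\}}|d_a(Y)|.$$
The root $r$ has a small score. The scores cannot all be small, because the group's correlation with $e$ would then come from the tumors carrying all $t$ events, and these are too rare.

> **Algorithm 1. Pattern inference without hypotheses**
>
> 1. **Input:** $D,e,s,\theta,\epsilon$.
> 2. [*Stratification*] Start from the stratum that fixes nothing. In each visited stratum $\sigma$, record the set of events fixed to 0 as a candidate clause. If $\sigma$ fixes fewer than $s-1$ events, compute a list $L$ by steps 3–4, and visit $\sigma\cap\{X_l=x\}$ for every $l\in L$ and $x\in\{0,1\}$.
> 3. [*Probability raising*] Let $L$ contain the observed, unfixed events $l\ne e$ with $\hat c(l,e)\ge\tau$.
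> 4. [*Elimination*] While $|L|\ge st$, search its first $st$ members exhaustively for a group $T$ of $t$ events with pairwise $\hat c\ge2\beta$. If there is none, return the empty list. Otherwise delete one event, as follows.
>    - (a) If distinct $l,u\in T$ and an observed, unfixed $v$ satisfy $\hat c(u,v)\le\eta$ and $\hat c(l,v)>\eta/\beta$, delete $l$.
>    - (b) If not, delete a member of $T$ with the largest estimated score.
> 5. [*Verification*] Keep the candidates $C$ with $\widehat{\mathcal P}(X_e=1,X_C=0)\le\theta^{2s}/2$ in the whole dataset.
> 6. **Output:** the conjunction of $\bigvee_{j\in C}X_j$ over the inclusion-minimal sets $C$ kept.

**Complexity, Correctness and Expressivity.** For fixed $\theta$ and $\epsilon$, the output equals $\varphi_e$ on every possible profile with probability at least $1-\delta$. The algorithm uses $2^{O(s)}\log(n/\delta)$ samples and $s^{O(s)}n^2\log(n/\delta)$ operations (Theorem 1). It is thus polynomial up to $s=O(\log n/\log\log n)$, where enumeration is not.

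An upper bound on $\epsilon$ suffices if some non-root event satisfies assumption 3 (Corollary 1). The exponential dependence of the sample size on $s$ is unavoidable (Theorem 2).

## 4 Results and Discussion

Algorithm 1 reads the data only through approximate averages, so it is a *statistical-query* algorithm. For fixed $s,\theta,\epsilon$, it makes $O(n^2)$ queries of constant tolerance. The next two results are unconditional lower bounds within this class of algorithms.

### 4.1 Unobserved drivers

CAPRI's closed-world assumption says that all relevant events are observed. This assumption has computational content. For each $k\ge5$, we construct monotone models in which $e$ requires a disjunction of $k$ observed events and only $2k$ roots are unobserved. Finding the disjunction takes $\Omega(n^k)$ queries of constant tolerance (Theorem 3). If those roots are added to the data, $O(n^2)$ queries suffice.

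The reason is a cancellation. Knowing that a disjunction holds makes independent members negatively dependent, while hidden common causes make them positively dependent. We balance the two effects so that, given the disjunction, any $k-1$ of its members are independent and look exactly like decoys.

### 4.2 Exclusivity and other connectives

CAPRI's language contains $\wedge$, $\vee$ and $\oplus$. Theorem 4 classifies every set of connectives, for fully observed acyclic models. Hypotheses can be generated at a query cost whose exponent is independent of $s$ exactly when all connectives are monotone, or each depends on at most one argument. In this worst-case sense, arbitrary nestings of $\wedge$ and $\vee$ need no prior hypotheses, whereas $\oplus$ does.

### 4.3 Noise and likelihood fit

We correct for noise because a likelihood fit to the raw data need not remove spurious edges. Take a root $a$ with two children $b,c$, where $\alpha_b>\alpha_c$, and let $0<\epsilon<1/2$. The edge $b\to c$ meets both of Suppes' conditions. The noisy observations satisfy
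$$\operatorname{Cov}(\tilde b,\tilde c\mid\tilde a)=(1-2\epsilon)^2\alpha_b\alpha_c\operatorname{Var}(X_a\mid\tilde a)>0.$$
Every subgraph of the prima facie graph that omits $b\to c$ forces this covariance to vanish. It therefore loses log-likelihood linear in $m$ against the complete graph, while the BIC penalty is logarithmic. The BIC optimum eventually keeps the spurious edge. Hence the soundness claim of [1, Theorem 2] fails as stated for positive noise, and we do not use it.

## 5 Conclusions

In a monotone model with labels bounded away from 0 and 1, the pattern of an event with few ancestors, all observed, can be found in nearly quadratic time without hypotheses or a known order. For statistical-query algorithms, both monotonicity and observation of the ancestors are needed.

These are worst-case results. The constants are far too large for present cohorts, and we report no experiments. We leave open whether $h$ hidden ancestors can always be handled with an exponent $O(h)$, which would match Theorem 3.

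## A Models

**Definition 1 (Progression model).** A model has a finite set $V$ of events, of which $n$ are observed. Each $j\in V$ has a set of parents in $V\setminus\{j\}$, a Boolean function $\varphi_j$ of them, and a label $\alpha_j\in(0,1)$. The bits $Z_j$ are as in Section 2.

- If the parent graph is acyclic, $X$ is defined by $X_j=Z_j\varphi_j(X)$.
- If all patterns are nondecreasing, the model is *monotone* and cycles are allowed. Then $X$ is the least solution of these equations. It is reached from the empty profile by repeatedly adding an event $j$ whose pattern holds and for which $Z_j=1$.

**Definition 2 (Correct hypothesis).** Given a bound $s$ on the size of the ancestry of $e$, a *hypothesis* is a formula in at most $s$ observed events other than $e$. It is *correct* if it equals $\varphi_e$ on every profile of positive probability.

The following facts about monotone models follow from the construction of $X$.

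- **(F1)** $X\le Z$, and $X$ is nondecreasing in $Z$. If $X_j=0$, setting $Z_j=0$ leaves $X$ unchanged.
- **(F2)** Suppose $U$ contains the parents of all its members. Then $X_U$ is a function of $Z_U$. If $Z$ vanishes on the roots in $U$, then $X_U=0$ and $X$ does not depend on the rest of $Z_U$. Indeed, the first event of $U$ to be added must be a root.
- **(F3)** A root $r$ has $X_r=Z_r$. Conditioning on $X_r=x$ gives the monotone model obtained by substituting $x$ for $r$ in every pattern.

**Lemma 1.** *Assume 1–3 of Section 3, and let $U$ be the ancestry of $e$. For $C\subseteq V\setminus\{e\}$, let $z^C$ be the binary vector that vanishes exactly on $C$. If $X_e(z^C)=0$, then $C$ is necessary. Otherwise*
$$\mathcal P(X_e=1,X_C=0)\ge\theta^{s+|C|}.$$
*The conjunction $\Phi$ of the minimal necessary clauses is a correct hypothesis.*

*Proof.* Suppose some $z$ gives $X_e=1$ and $X_C=0$. By (F1), we may set $z_C=0$ and then raise all other coordinates, obtaining $X_e(z^C)=1$. Conversely, if $X_e(z^C)=1$, every $Z$ that agrees with $z^C$ on $U\cup C$ gives $X_e=1$ and $X_C=0$. This proves the first two claims. By (F2), the minimal necessary clauses lie in $U$.

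Each clause of a negation-free CNF for $\varphi_e$ is necessary, so $\Phi\le\varphi_e$. Let $y$ be a possible profile with $\varphi_e(y)=1$. The choice $Z=y\cup\{e\}$ produces the profile $y\cup\{e\}$, so $y$ meets every necessary clause. Hence $\Phi(y)=1$. ∎

**Definition 3 (Statistical query).** A query is a function from observed profiles to $[-1,1]$. With tolerance $\xi$, the answer is its mean under the noisy distribution, up to an arbitrary error of at most $\xi$.

## B Theorems

### B.1 Complexity and correctness

**Theorem 1 (Inference without hypotheses).** *Fix $\theta$ and $\epsilon$, and assume 1–4 of Section 3. With $m=2^{O(s)}\log(n/\delta)$ samples, Algorithm 1 outputs a correct hypothesis with probability at least $1-\delta$, using $s^{O(s)}mn^2$ arithmetic operations. It can instead be run with $s^{O(s)}n^2$ statistical queries of tolerance $2^{-O(s)}$.*

*Proof.* Let $U$ be the ancestry of $e$. The proof has seven parts.

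**(i) Accuracy of the estimates.** Put $q=s+t$ and $\omega=\eta\theta^s/16$. For fixed $\theta$, we have $q=O(s)$ and $\omega=2^{-O(s)}$. The algorithm uses cells on at most $q$ events, and there are at most $(2n+1)^q$ such cells.

Each summand in (1) is unbiased and has absolute value at most $(1-2\epsilon)^{-q}$. By Hoeffding's inequality, all these cells are estimated within $\omega$ with probability at least $1-\delta$, provided that
$$m\ge 2(1-2\epsilon)^{-2q}\,\omega^{-2}\ln\frac{2(2n+1)^q}{\delta}.$$
Queries of tolerance $(1-2\epsilon)^q\omega$ give the same accuracy. We assume this accuracy from now on.

Call a stratum *genuine* if it is built by repeatedly fixing an event of $U\setminus\{e\}$ that is a root of the current model. Suppose a genuine stratum $\sigma$ fixes at most $s-2$ events. Then $\sigma$ has probability at least $\theta^s$, and so does $\sigma\cap\{X_l=0\}$ for every unfixed $l$. Each conditional probability used in $\sigma$ therefore has error at most $4\omega\theta^{-s}=\eta/4$. Every $c(u,v)$ and $d_a(Y)$ has the form $x-yz$ in such probabilities. Thus all covariances and scores in $\sigma$ have error at most $\eta$.

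In parts (ii)–(v), we work in a genuine stratum in which $e$ is neither a root nor identically zero. By (F3), this stratum is a monotone model. We write $U$ for the unfixed part of the ancestry and $R$ for the roots in it. By (F2), $R$ is nonempty, so at most $s-2$ events have been fixed.

**(ii) Two inequalities.** Harris's inequality [18] states that nondecreasing functions of independent bits have nonnegative covariance. In particular, $c\ge0$. For a root $r$, the law of total covariance gives
$$c(u,v)=\mathbb E\operatorname{Cov}(X_u,X_v\mid Z_r)+\frac{c(u,r)c(r,v)}{\operatorname{Var}Z_r}\ \ge\ 4\,c(u,r)\,c(r,v).\tag{2}$$

For $J\subseteq R$, let $X^J$ be the profile obtained after resetting $Z_J$ to zero. We claim that every event $l$ satisfies
$$\mathcal P(X_l\ne X_l^J)\le\frac1{2\tau}\sum_{r\in J}c(r,l).\tag{3}$$
Let $g(z)=\mathbb E[X_l\mid Z_J=z]$, which is nondecreasing. The left side of (3) equals $\mathbb Eg-g(\mathbf 0)$, which is at most $g(\mathbf 1)-g(\mathbf 0)$. Write this last difference as a sum of one increment of $g$ in each direction $r\in J$.

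The mean increment in direction $r$ is $c(r,l)/\operatorname{Var}Z_r\le2c(r,l)/\theta$. Increments are nonnegative, and each setting of the other coordinates has probability at least $\theta^{s-1}$. Any single increment is therefore at most $2\theta^{-s}c(r,l)=c(r,l)/(2\tau)$. This proves (3).

**(iii) The initial list.** The function $X_e$ is not identically zero, but it vanishes when $Z_R=0$. Hence some $Z_r$ with $r\in R$ changes $X_e$ at some setting of the rest of $Z_U$. This gives $c(r,e)\ge(\theta/2)\theta^{s-1}=2\tau$, so $r$ enters $L$.

Every $l\in L$ has $c(l,e)\ge\tau-\eta\ge\tau/2$. By (F2), $X^R$ is independent of $Z_U$, and so of $X_e$. Therefore, by (3),
$$\frac\tau2\le\operatorname{Cov}(X_l-X_l^R,X_e)\le\mathcal P(X_l\ne X_l^R)\le\frac1{2\tau}\sum_{r\in R}c(r,l).$$
Thus $l$ has covariance at least $\tau^2/s$ with some root in $R$. Among any $st$ members of $L$, some $t$ share such a root. By (2), their pairwise covariances are at least $4\beta$. Since $\eta\le\beta$, step 4 always finds a group $T$, and any group it finds has true pairwise covariances at least $\beta$.

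**(iv) Test (a) never deletes a root.** Let $l\in T$ be a root, let $u\in T\setminus\{l\}$, and suppose $\hat c(l,v)>\eta/\beta$. By (2),
$$c(u,v)\ge4\beta(\eta/\beta-\eta)>2\eta.$$
Hence $\hat c(u,v)>\eta$, and the test does not apply to $l$.

**(v) Test (b) never deletes a member of $R$.** Suppose that test (a) does not apply and that $l_a=r\in R$. Put $J=R\setminus\{r\}$.

Each $r'\in J$ has $c(r,r')=0$, so $\hat c(r,r')\le\eta$. Test (a) did not apply with $u=r$ and $v=r'$. Hence $c(l,r')\le2\eta/\beta$ for all $l\in T\setminus\{r\}$, and this also holds for $l=r$. By (3),
$$\mathcal P(X_T\ne X_T^J)\le\frac{st\eta}{\tau\beta}=\frac\mu4.$$

Let $Y$ be a $\{0,1\}$-valued function of $X_T$. Let $Y^J$ and $Y^R$ be the same function of $X_T^J$ and $X_T^R$. When $B_a=1$, we have $Z_r=0$ and so $Y^J=Y^R$. The variable $(X_e-p_a)B_a$ is a mean-zero function of $Z_U$, and $Y^R$ is independent of $Z_U$. Therefore
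$$|d_a(Y)|=\big|\mathbb E[(X_e-p_a)B_a(Y-Y^J)]\big|\le\mu/4.$$
So $r$ has score at most $\mu/4$.

We now show that the largest score $M$ in $T$ is at least $\mu$. For every index $a$,
$$d_a(B_1)-d_1(B_a)=(p_1-p_a)\,\mathbb E[B_1B_a].$$
Since $X\le Z$, we have $\mathbb E[B_1B_a]\ge\theta^2$. Hence $|p_a-p_1|\le2M\theta^{-2}$.

Put $Y_{t+1}=X_{l_1}\cdots X_{l_t}$. Again because $X\le Z$, we have $\mathbb EY_{t+1}\le(1-\theta)^t\le\tau/4$. Multiply the identity $1=\sum_{a\le t}B_aY_a+Y_{t+1}$ by $X_e-p_1$ and take means:
$$\begin{aligned}
\mathbb EX_e-p_1&=\sum_a d_a(Y_a)+\sum_a(p_a-p_1)\mathbb E[B_aY_a]+\mathbb E[(X_e-p_1)Y_{t+1}]\\
&\le tM+2M\theta^{-2}+\tau/4.
\end{aligned}$$
The left side equals $c(l_1,e)/\mathcal P(B_1=1)$, which is at least $\tau/2$. Thus $M\ge\mu$. Since $\eta\le\mu/4$, the root $r$ cannot have the largest estimated score.

By (iii)–(v), the final list contains a member of $R$.

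**(vi) Every minimal necessary clause is recorded.** Let $C$ be such a clause. We follow a path of visited genuine strata whose fixed values agree with $z^C$, starting from the stratum that fixes nothing.

In any such stratum, $e$ is not a root, because $z^C_e=1$ while $X_e(z^C)=0$ by Lemma 1. If $e$ is not identically zero there, the final list contains a root $r\in U\setminus\{e\}$. We then follow the branch $X_r=z^C_r$. After at most $s-1$ steps, we reach a stratum in which $e$ is identically zero.

Let $C'\subseteq C$ be the set of events this stratum fixes to 0. The vector $z^{C'}$ agrees with the stratum, so $X_e(z^{C'})=0$ and $C'$ is necessary. By minimality, $C'=C$, so $C$ is recorded.

Every candidate has fewer than $s$ members, and $\omega<\theta^{2s}/2$. By Lemma 1, step 5 keeps exactly the necessary candidates, whichever strata produced them. The output is therefore the correct hypothesis $\Phi$.

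**(vii) Cost.** Every final list has fewer than $st$ members, so at most $(2st)^s=s^{O(s)}$ strata are visited. Each stratum needs $O(n^2)$ covariances and at most $n$ deletions. One deletion examines at most $\binom{st}{t}\le(3s)^t$ groups, $t^2n$ triples and $O(t^2)$ cells. Each cell costs $O(mq)$ operations or one query. The stated bounds follow. ∎

**Corollary 1 (Unknown noise rate).** *Assume 1–2 of Section 3, and suppose only that $\epsilon\le\epsilon_0$ for a known $\epsilon_0<1/2$. Suppose that some non-root event satisfies assumption 3. For fixed $\theta$ and $\epsilon_0$, correct hypotheses for all events satisfying assumption 3 can be found with probability at least $1-\delta$, using $m=2^{O(s)}\log(n/\delta)$ samples and $s^{O(s)}mn^3$ operations.*

*Proof.* Let $\widehat{\mathcal P}_x$ be the estimator (1) with rate $x\in[0,\epsilon_0]$, and let $\mathcal P_x$ be its mean, so that $\mathcal P_\epsilon=\mathcal P$. On cells of at most $q$ events, differentiation shows that $\mathcal P_x$ is Lipschitz in $x$ with constant $\Lambda=q(1-2\epsilon_0)^{-q-1}$.

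Put $\omega_1=\omega\theta^s/(8\Lambda)$, and take the grid of multiples of $\omega_1/\Lambda$ in $[0,\epsilon_0]$. By Hoeffding's inequality, the stated sample size gives $|\widehat{\mathcal P}_x-\mathcal P_x|\le\omega_1$ for all these cells and grid points, with probability at least $1-\delta$.

Run steps 2–4 for every target and grid point, and pool the recorded pairs $(e,C)$. At the largest grid point $x_*\le\epsilon$, the estimates are within $2\omega_1\le\omega$ of $\mathcal P$. By the proof of Theorem 1, the pool contains every minimal necessary clause of every event satisfying assumption 3. In particular, it contains at least one pair $(e,C)$ with $C$ necessary for $e$.

Let $\hat x$ be the largest grid point at which $\widehat{\mathcal P}_{\hat x}\ge-2\omega_1$ on all cells of every pooled set $C\cup\{e\}$. Then $\hat x\ge x_*$, so either $\hat x=x_*$ or $\hat x>\epsilon$.

In the second case, take a pooled necessary pair and put $\zeta=(\hat x-\epsilon)/(1-2\epsilon)$. On $\{0,1\}^{C\cup\{e\}}$, independent flips at rate $\zeta$ send the nonnegative function $\mathcal P_{\hat x}+3\omega_1$ to $\mathcal P+3\omega_1$. After such flips, each value of a nonnegative function is at least $\zeta$ times any neighboring value. The cell $(X_e=1,X_C=0)$ has probability zero, and its neighbor $(X_e=0,X_C=0)$ has probability at least $\theta^s$. Hence
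$$\hat x-\epsilon\le\zeta\le3\omega_1\theta^{-s}.$$

In both cases, $|\widehat{\mathcal P}_{\hat x}-\mathcal P|\le\omega_1+3\Lambda\omega_1\theta^{-s}\le\omega$. Steps 5–6, applied to the pool with rate $\hat x$, are therefore correct. ∎

**Theorem 2 (Sample size).** *Let $3\le s<n$. Any algorithm that outputs a correct hypothesis with probability at least $1/2$ under assumptions 1–4 needs*
$$m\ge\theta^{-(s-2)}\Big(\tfrac12\log_2(n-s+1)-1\Big).$$

*Proof.* Take a chain $a_1\to\dots\to a_{s-2}$ with labels $\theta$, and $N=n-s+1$ further roots $b_1,\dots,b_N$. Give $e$ the pattern $a_{s-2}\wedge b_I$, with $I$ uniform, and set all remaining labels to $1/2$. A correct hypothesis determines $I$.

The columns other than $e$ are independent of $I$. Given them, the noise-free column of $e$ has entropy at most $m\theta^{s-2}$ bits, because it vanishes wherever $a_{s-2}$ does. This bounds the information about $I$, and noise cannot increase it. Fano's inequality gives the claim. ∎

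### B.2 Limits of expressivity

A *$(Q,\xi,K)$-algorithm* for a family of models makes at most $Q$ queries of tolerance $\xi$ and returns at most $K$ hypotheses. For every model in the family and all admissible answers, one of these must be correct with probability at least $1/2$. The next lemma is the usual parity argument [13, 14].

**Lemma 2.** *Let a model $\mathcal M_S$ be given for each $k$-subset $S$ of $\{1,\dots,N\}$. Suppose that:*

1. *a randomized map, independent of $S$, turns $(x,\bigoplus_{i\in S}x_i)$, with $x$ uniform in $\{0,1\}^N$, into a sample of the observed events of $\mathcal M_S$;*
2. *every correct hypothesis for $\mathcal M_S$ mentions all events of $S$.*

*Then, at any noise rate, every $(Q,\xi,K)$-algorithm satisfies $Q\xi^{-2}+2^sK\ge\frac12\binom Nk$.*

*Proof.* Averaging a query over the map and the noise gives a function $g:\{0,1\}^{N+1}\to[-1,1]$. In terms of its Fourier coefficients, the mean of the query under $\mathcal M_S$ is $\hat g(\emptyset)+\hat g(S\cup\{N+1\})$. Let the oracle answer $\hat g(\emptyset)$ whenever that is admissible.

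Fix the algorithm's random choices, and consider the run in which every answer is $\hat g(\emptyset)$. By Parseval's identity, this is the actual run for all but at most $Q\xi^{-2}$ sets $S$. Each hypothesis it returns is correct for at most $2^s$ sets. Averaging over the random choices proves the bound. ∎

**Theorem 3 (Unobserved ancestors).** *For every $k\ge5$ there is $\theta>0$ such that, for all $n>k$, some family of acyclic monotone models with labels in $[\theta,1-\theta]$ has the following properties:*

- *the pattern of $e$ is a disjunction of $k$ observed events;*
- *the ancestry of $e$ has at most $s=3k+1$ events;*
- *the only unobserved events are $2k$ roots;*
- *at any noise rate, every $(Q,\xi,K)$-algorithm satisfies $Q\xi^{-2}+2^sK\ge\frac12\binom{n-1}{k}$.*

*Proof.* Write $\chi(w)=(-1)^{|w|}$. Let $\mathrm{Ber}_p$ be the product Bernoulli law on $\{0,1\}^k$, and $\delta_0$ the point mass at zero.

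**(i) The hidden layer.** Put $A(w)=2^{|w|}-2\chi(w)$. For $w\ne\mathbf 0$ these are positive integers, and their sum is $3^k+1$. Define $W:\{0,1\}^{2k}\to\{0,1\}^k$ as follows.

- If $|h|<k$, then $W(h)=\mathbf 0$. If $|h|>k$, then $W(h)=\mathbf 1$.
- Among the points with $|h|=k$, send $A(w)$ points to each $w\notin\{\mathbf 0,\mathbf 1\}$, send $A(\mathbf 1)-1$ points to $\mathbf 1$, and send the rest to $\mathbf 0$.

This is possible because $\binom{2k}{k}\ge3^k$ for $k\ge5$. The map $W$ is monotone.

Let $H$ consist of $2k$ unobserved roots with a common label $\kappa$, and put $u=\kappa^k(1-\kappa)^k$. As $\kappa$ runs over $(0,1)$, the ratio $\mathcal P(|H|>k)/u$ increases continuously from $0$ to $\infty$. Choose $\kappa$ so that it equals 1. Then $\mathcal P(W(H)=w)=uA(w)$ for all $w\ne\mathbf 0$. With $\lambda=3^ku\le(3/4)^k<1/2$, the law of $W(H)$ is
$$(1-\lambda)\delta_0+\lambda\big(\mathrm{Ber}_{2/3}-2\cdot3^{-k}\chi\big).$$

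**(ii) The observed events.** These are $e,1,\dots,N$, where $N=n-1$. Put
$$a=\frac{3}{2+2^{1/k}}\in(0,1),\qquad b=\frac{2a}{3}\in\Big(\frac12,1\Big),$$
so that $(1-b)^k=2\cdot3^{-k}a^k$. Given $S$, assign to its $k$ events the $k$ coordinates of $W(H)$ as patterns, with label $a$. Give every other observed event, including $e$, the pattern $F=\bigvee_{i\in S}X_i$ and the label $b$. All labels depend only on $k$.

The vector $X_S$ is obtained by keeping each 1 of $W(H)$ independently with probability $a$. This linear operation sends $\mathrm{Ber}_{2/3}$ to $\mathrm{Ber}_b$ and $\chi$ to $a^k\chi$, as one checks on each coordinate. So $X_S$ has law
$$(1-\lambda)\delta_0+\lambda\nu,\qquad \nu=\mathrm{Ber}_b-(1-b)^k\chi.$$
Since $\nu(\mathbf 0)=0$, we have $\mathcal P(F=1)=\lambda$. Given $F=0$, no observed event is present. Given $F=1$, the vector $X_S$ has law $\nu$, and the other observed events are independent Bernoulli($b$) bits, independent of $X_S$.

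**(iii) Simulation from a parity example.** Take $(x,y)$ with $y=\bigoplus_{i\in S}x_i$. If $y=1$, do the following with probability $2\lambda$: turn each 0 of $x$ into 1 independently with probability $2b-1$, append a Bernoulli($b$) bit for $e$, and output the result. In all other cases, output the zero profile.

Given $y=1$, the vector $x_S$ has law $\mathrm{Ber}_{1/2}-2^{-k}\chi$. The random change sends $\mathrm{Ber}_{1/2}$ to $\mathrm{Ber}_b$ and $2^{-k}\chi$ to $(1-b)^k\chi$, so it produces $\nu$. The coordinates outside $S$ become independent Bernoulli($b$) bits. This gives condition 1 of Lemma 2.

For each $i\in S$, the observed profiles $\emptyset$ and $\{i\}$ are both possible, and $F$ differs on them. This gives condition 2, and Lemma 2 applies. ∎

Finally, let $\mathcal B$ be a set of Boolean connectives. Consider the fully observed acyclic models in which every non-root pattern is a formula over $\mathcal B$. Say that *hypotheses are dispensable for $\mathcal B$* if there is a constant $\gamma$ with this property: for every fixed $s,\theta,\epsilon$, the models satisfying assumptions 2–4 admit a $(Q,\xi,K)$-algorithm with $Q$, $\xi^{-1}$ and $K$ all $O(n^\gamma)$.

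**Theorem 4 (Classification of connectives).** *Hypotheses are dispensable for $\mathcal B$ if and only if every connective in $\mathcal B$ is monotone, or every connective in $\mathcal B$ depends on at most one argument.*

*Proof.* In the monotone case, Theorem 1 gives $\gamma=2$. In the unary case, the list of all literals and both constants contains a correct hypothesis.

Otherwise we use Post's classification of the composition-closed classes of Boolean functions ([19]; tabulated in [15, Table 1]). A class that contains the projections, and is neither entirely monotone nor entirely essentially unary, contains one of the following three classes:

- $L_2$, the parities of an odd number of variables;
- $S_{12}$, the functions with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$ that are bounded above by one of their variables;
- $S_{02}$, the functions with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$ that are bounded below by one of their variables.

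Write $y_S=\bigoplus_{i\in S}x_i$. It follows that one of the forms $y_S$, $\ x_0\wedge y_S$ and $x_0\vee y_S$ is expressible over $\mathcal B$ for every odd $k=|S|$.

Take roots $0,1,\dots,n-2$, give $e$ this pattern, and set all labels to $1/2$. A sample is produced from $(x,y_S)$ by drawing $x_0$ and $Z_e$. Every assignment to the roots is possible, so a correct hypothesis mentions all of $S$. Lemma 2, with $s=k+2$, gives
$$Q\xi^{-2}+2^sK\ge\tfrac12\binom{n-2}{k}.$$
For any $\gamma$, an odd $k>3\gamma$ contradicts dispensability. ∎
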